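# On triangle inequalities and cuts in graphs with no $K_5$ minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona proved that the triangle inequalities of $K_n$ give the max cut value of a subgraph $G$, for all edge weights, exactly when $G$ has no $K_5$ minor. We give a short proof that uses only elementary linear programming and the theorems of König and Menger.

*Key words:* Cut polytope, triangle inequalities, signed graphs, graph minors.

## 1. Introduction

Seymour (1981) described the cone generated by the cuts of a graph with no $K_5$ minor, as part of his work on flows in matroids. Barahona and Mahjoub (1986) deduced that the cut polytope of such a graph is given by the cycle inequalities and the bounds $0\le x\le 1$. Barahona (1993) turned this description into a linear program of polynomial size. For $n\ge 3$, let $T(K_n)$ be the system

$$x(e)+x(f)+x(g)\le 2,\qquad x(e)\le x(f)+x(g),$$

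taken over all triangles of $K_n$ and all orderings $e,f,g$ of their edges. Given a subgraph $G$ of $K_n$ with real edge weights $w$, consider the problem

$$\text{maximize }\sum_{e\in G}w(e)x(e)\quad\text{subject to } T(K_n). \tag{1.1}$$

The main result of Barahona (1993), his Theorem 6.4, says that (1.1) gives the maximum weight of a cut for every $w$ if and only if $G$ has no $K_5$ minor. The purpose of this paper is to prove that theorem directly.

Barahona's proof rests on Wagner's decomposition theorem. The planar pieces are treated with the Chinese postman theorem of Edmonds and Johnson, and the graph $V_8$ with Hu's two-commodity flow theorem. The result also follows from the stronger theorem of Guenin (2001) on signed graphs with no odd-$K_5$ minor, which Geelen and Guenin (2002) extended to a packing theorem. The closest work to ours is the short proof of Guenin's theorem by Schrijver (2002). It takes the theorem of Lehman (1990) on minimally nonideal matrices as given, and obtains from it three odd cycles and three odd cycle covers through a common edge. It then studies how these six sets meet, and builds the minor with a separate inductive lemma.

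We also look for three cycles through an edge, but two observations remove most of the work. First, in a minimal counterexample a cycle whose inequality is tight cannot separate the graph (Lemma 3.1). This reduces the construction of the minor to one application of Menger's theorem. Second, the three cycles can be obtained from König's theorem and a perturbation of three coordinates (Lemma 5.1). Hence only the counting step of Lehman's theorem is needed, and we prove it in full. Planarity, Wagner's theorem, flow theorems and blocking duality play no part. We do not obtain Guenin's theorem, or Barahona's results on integer dual solutions.

A *$K_5$ minor* consists of five disjoint node sets, each inducing a connected subgraph, with an edge between every two of them. A connected graph has one exactly when it is contractible to $K_5$. A *cut* is the set of edges leaving some node set, possibly empty. A node set $S$ *separates* $G$ if $G-S$ has at least two components. For an edge set $F$ we write $\chi^F$ for its incidence vector, and $\ell(F)$ for $\sum_{e\in F}\ell(e)$. The two classical theorems are used in the following forms.

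- *König.* In a bipartite graph, the largest size of a matching equals the least number of nodes meeting all edges.
- *Menger.* If $a,b,c$ are distinct nodes of a 2-connected graph, then some path from $a$ to $b$ passes through $c$.

Section 2 restates the problem for signed graphs and sets up a minimal counterexample. Section 3 studies its separating sets, and Section 4 counts its tight cycles. The $K_5$ minor is found in Section 5, and Barahona's theorem is derived in Section 6.

## 2. Signed graphs and random colourings

In a *signed graph* $G=(V,E)$ each edge is labelled *odd* or *even*. Loops and parallel edges are allowed, so a cycle may have one or two edges. A walk is *odd* if it uses odd edges an odd number of times. Every odd closed walk contains an odd cycle. A vector $\ell\in\mathbb R^E_+$ of *lengths* is *feasible* if

$$\ell(C)\ge 1\quad\text{for every odd cycle } C. \tag{2.1}$$

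An odd cycle of length exactly 1 is *tight*.

A *colouring* is a map $V\to\{0,1\}$. It *violates* the even edges whose ends have different colours, and the odd edges whose ends have the same colour. It therefore violates an odd number of edges of each odd cycle. A random colouring *realizes* $\ell$ if it violates each edge $e$ with probability at most $\ell(e)$. Exchanging the two colours does not change the violated edges, so we always take the distribution to be invariant under this exchange.

**Theorem 2.1.** *In a signed graph with no $K_5$ minor, every feasible vector is realizable.*

This form of the result is also known; see Fonlupt, Mahjoub and Uhry (1992) and Section 5 of Barahona (1993). Its proof ends in Section 5 below. We begin with two remarks that hold in any signed graph.

**Remark 2.2.** *Suppose that a random colouring realizes $\ell$, and let $C$ be tight. Then with probability 1 exactly one edge of $C$ is violated, and this edge is $f$ with probability $\ell(f)$. In particular, the distribution of the colouring on the nodes of $C$ is determined by the labels and lengths on $C$.*

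**Proof.** The number of violated edges of $C$ is always at least 1, and its expectation is at most $\ell(C)=1$. So equality holds in both bounds. The violated edge determines the colours on $C$ up to exchange. □

**Remark 2.3.** *Let $\ell$ be feasible and let $p,q$ be distinct nodes. One can add two edges $pq$ that form a tight cycle, keeping the lengths feasible.*

**Proof.** Let $t$ be the minimum of 1 and the lengths of the even $pq$-paths. Add an even edge of length $t$ and an odd edge of length $1-t$. Every even $pq$-path in the original graph has length at least $t$. Every odd one has length at least $1-t$, because it forms an odd closed walk with any even one. Thus the new odd cycles satisfy (2.1). □

Suppose now that Theorem 2.1 is false. Until the end of Section 5, $G=(V,E)$ is a counterexample with as few nodes as possible and, subject to this, with $m=|E|$ minimum. Clearly $m\ge1$ and $G$ has no isolated nodes. It has no loops, since an even loop is never violated and an odd loop has length at least 1.

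**Lemma 2.4.** *Every feasible vector of $G$ with a zero component is realizable.*

**Proof.** Let $e=uv$ have length 0. We may assume that $e$ is even. Indeed, reversing the labels of all edges at $v$ preserves the odd cycles, and is compensated by reversing the colour of $v$. Now contract $e$. The remaining lengths are feasible, hence realizable by minimality. Give both $u$ and $v$ the colour of the contracted node. □

Every feasible vector dominates a convex combination of extreme points of the polyhedron of feasible vectors. Since random colourings can be mixed, some extreme point is not realizable. We fix such a point $\ell$, and from now on tightness refers to $\ell$. Lemma 2.4 gives $\ell(e)>0$ for all $e$, and therefore

$$\text{the incidence vectors of the tight cycles span } \mathbb R^E. \tag{2.2}$$

It follows that every node has degree at least 3. Otherwise some edge would lie in no cycle, or two edges would lie in exactly the same cycles.

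## 3. Composition along a separating set

Suppose that $S$ separates $G$. Split $V\setminus S$ into nonempty sets $V_1,V_2$ with no edge between them, and let $G_i$ be the subgraph induced by $V_i\cup S$.

Assume that random colourings $s_1,s_2$ realize $\ell$ on $G_1,G_2$, and that they have the same distribution on $S$. Draw $s_1$, and then draw $s_2$ conditioned on agreeing with $s_1$ on $S$. Each $s_i$ keeps its distribution, so their union realizes $\ell$ on $G$, a contradiction. Hence no such pair $s_1,s_2$ exists.

This way of composing cuts is due to Barahona (1983), who used it for cliques of size at most three, following Cornuéjols, Naddef and Pulleyblank (1985). We apply it first to a tight cycle. A similar step, along a tight odd cut, appears in the proof of the matching polytope theorem by Schrijver (1983).

**Lemma 3.1.** *The node set of a tight cycle does not separate $G$.*

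**Proof.** Suppose that it does. By minimality, $\ell$ is realizable on $G_1$ and on $G_2$. Both graphs contain the cycle, so by Remark 2.2 the two colourings have the same distribution on its nodes. This is impossible. □

**Lemma 3.2.** *If $uv$ is an edge and $z$ is a third node, then $\{u,v,z\}$ does not separate $G$.*

**Proof.** Otherwise let $S\subseteq\{u,v,z\}$ be an inclusionwise minimal separating set, possibly empty. Apply Remark 2.3 in $G$ to each pair of nodes of $S$ in turn, and let $G_i^+$ be $G_i$ together with the new edges.

We claim that $G_i^+$ is a minor of $G$, up to parallel edges. This is clear if $z\notin S$. If $z\in S$, contract into $z$ a component of $G-S$ lying in $V_{3-i}$. By the minimality of $S$, that component has a neighbour at every node of $S$, so $S$ becomes a clique.

Thus $G_i^+$ has no $K_5$ minor and has fewer nodes than $G$, so its lengths are realized by some $s_i$. By Remark 2.2, the probability $t_{pq}$ that $p,q\in S$ get different colours is the same for $s_1$ and $s_2$. These numbers determine the distribution on $S$. This is immediate if $|S|\le2$. If $|S|=3$, then $u$ differs from both other nodes with probability $(t_{uv}+t_{uz}-t_{vz})/2$, and similarly for $v$ and $z$; otherwise all three agree. So $s_1$ and $s_2$ have the same distribution on $S$, which is impossible. □

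## 4. Counting the tight cycles

The next lemma is the counting step of Lehman's theorem, and its proof follows the known pattern; see Seymour (1990) and Gasparyan, Preissmann and Sebő (2003). The sum of reciprocals comes from the proof of the de Bruijn–Erdős theorem attributed to Motzkin and Conway.

**Lemma 4.1.** *There are exactly $m$ tight cycles, and their incidence vectors are linearly independent. For some integer $r$, every edge has length $1/r$ and lies in exactly $r$ tight cycles.*

**Proof.** By (2.2) there is a *basis*, that is, a family $\mathcal A$ of $m$ tight cycles with independent incidence vectors. Let $a(e)$ be the number of its members containing $e$. We first show that

$$|C|\le a(e)\quad\text{whenever } C\in\mathcal A,\ e\notin C. \tag{4.1}$$

By minimality, some random colouring realizes $\ell$ on $G\setminus e$. For each $f\in C$, Remark 2.2 gives an outcome of positive probability that violates $f$. Let $B_f\subseteq E\setminus\{e\}$ be its set of violated edges in $G\setminus e$. By the same remark, $B_f$ meets every tight cycle avoiding $e$ exactly once. In particular $B_f\cap C=\{f\}$. Fix $g\in C$. The $|C|$ vectors

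$$\chi^{\{e\}}\quad\text{and}\quad \chi^{B_f}-\chi^{B_g}\quad (f\in C\setminus\{g\})$$

are independent, as their coordinates on $C\cup\{e\}$ show. They are orthogonal to the $m-a(e)$ members of $\mathcal A$ that avoid $e$. This proves (4.1).

No cycle contains all the edges, since the degrees are at least 3. Summing over the pairs $(C,e)$ with $C\in\mathcal A$ and $e\notin C$, we obtain

$$m=\sum_{(C,e)}\frac1{m-|C|}\ \le\ \sum_{(C,e)}\frac1{m-a(e)}=|\{e: a(e)<m\}|\ \le\ m.$$

So every edge is avoided by some member of $\mathcal A$, and (4.1) always holds with equality.

Any two members of $\mathcal A$ have the same number of edges. If they avoid a common edge, this follows from equality in (4.1). If not, they cover $E$, and since the degrees are at least 3, both pass through every node. Call this common number $r$. Then $a(e)=r$ for all $e$. Also $\ell(e)=1/r$ for all $e$, because the equations $\ell(C)=1$, $C\in\mathcal A$, have a unique solution.

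In particular $r$ does not depend on $\mathcal A$, and the incidence vectors of every basis add up to $(r,\dots,r)$. A tight cycle outside $\mathcal A$ could be exchanged for some member of $\mathcal A$, giving a basis with a different sum. So $\mathcal A$ contains all the tight cycles. □

Thus every odd cycle has at least $r$ edges, and the tight ones are those with exactly $r$.

## 5. Three cycles through an edge

Fix any edge $e=uv$.

**Lemma 5.1.** *No set $Z\subseteq E\setminus\{e\}$ with $|Z|\le2$ meets all the tight cycles through $e$.*

**Proof.** Suppose that $Z$ does, and put

$$\ell'=\ell+\tfrac1r\left(\chi^Z-\chi^{\{e\}}\right).$$

No tight cycle becomes shorter. Every other odd cycle had length at least $1+1/r$, and loses at most $1/r$. So $\ell'$ is feasible. Since $\ell'(e)=0$, it is realizable by Lemma 2.4. Hence some colouring violates a set $B$ of at most $\ell'(E)\le (m+1)/r$ edges. By Lemma 4.1,

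$$\sum_{C\text{ tight}}|B\cap C|=r|B|\le m+1.$$

The sum has $m$ terms, each of them odd, so they all equal 1. Now (2.2) gives $\chi^B=\ell$. Then $\ell$ is realizable, a contradiction. □

There are $r$ tight cycles through $e$, and each contains another edge. So Lemma 5.1 implies $r\ge3$.

**Lemma 5.2.** *There are three tight cycles through $e$, any two of which share only the nodes $u$ and $v$.*

**Proof.** For each tight cycle $C$ through $e$, view $C\setminus e$ as a path from $u$ to $v$. Form a bipartite graph whose nodes are the first edges of these paths on one side, and their last edges on the other. Each path joins its first edge to its last edge. By Lemma 5.1 and König's theorem, this graph has a matching of size three. So three of the paths have distinct first edges and distinct last edges.

Suppose that two of them, $C\setminus e$ and $D\setminus e$, share an inner node $z$. We exchange subpaths, as in Schrijver (2002). Split the two paths at $z$ as $P_1P_2$ and $Q_1Q_2$. If $P_1$ and $Q_1$ had different parities, so would $P_2$ and $Q_2$. These two pairs would form two odd closed walks of total length $2-2\ell(e)<2$, contrary to (2.1).

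Hence $P_1Q_2e$ and $Q_1P_2e$ are odd closed walks. Their total length is 2, so each has length 1. Each contains an odd cycle and all lengths are positive, so they are themselves tight cycles $C'$ and $D'$, and

$$\chi^{C'}+\chi^{D'}=\chi^C+\chi^D.$$

By the independence in Lemma 4.1, $C'$ is $C$ or $D$. But $C'$ differs from $C$ at $v$ and from $D$ at $u$, a contradiction. □

**Proof of Theorem 2.1.** Let $C_1,C_2,C_3$ be the cycles of Lemma 5.2, and let $X_i=V(C_i)\setminus\{u,v\}$. These sets are disjoint, and they are nonempty because $r\ge3$. Each is connected and is adjacent to both $u$ and $v$. Let $H$ be obtained from $G-\{u,v\}$ by contracting each $X_i$ to a node $x_i$.

By Lemma 3.1, $H-x_i$ is connected for $i=1,2,3$. By Lemma 3.2, $H-z$ is connected for every other node $z$. So $H$ is 2-connected, and by Menger's theorem it has a path from $x_1$ to $x_2$ through $x_3$.

Deleting $x_3$ from this path leaves two disjoint connected sets $Y_1\ni x_1$ and $Y_2\ni x_2$, both adjacent to $x_3$. Take a shortest path between them in the connected graph $H-x_3$, and add its inner nodes to $Y_1$. Now $Y_1$, $Y_2$ and $\{x_3\}$ are pairwise adjacent. After the contractions are undone, these three sets form a $K_5$ minor of $G$ together with $\{u\}$ and $\{v\}$. This contradiction proves the theorem. □

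## 6. The triangle system and the max cut problem

Let $G$ now be any subgraph of $K_n$, $n\ge3$. A cut of $G$ extends to a cut of $K_n$, whose incidence vector satisfies $T(K_n)$. So the value of (1.1) is at least the maximum weight of a cut of $G$. The next two remarks decide when equality holds.

**Remark 6.1.** *If $G$ has no $K_5$ minor and $x$ satisfies $T(K_n)$, then the restriction of $x$ to $G$ is a convex combination of incidence vectors of cuts of $G$.*

**Proof.** Adding the inequalities of a triangle in pairs gives $0\le x\le1$. Replace each edge $e$ of $K_n$ by an even copy of length $x(e)$ and an odd copy of length $1-x(e)$; these are the lengths used in the separation algorithm of Barahona and Mahjoub (1986). The two copies form a tight cycle, and $T(K_n)$ says precisely that the odd triangles have length at least 1.

An odd cycle with more than three edges is split by a chord into an odd path and an even path. Close the first with the even copy of the chord, and the second with the odd copy. This gives two odd cycles with fewer edges, whose total length exceeds that of the original cycle by 1. By induction, the lengths are feasible.

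Now keep only the copies of the edges of $G$. By Theorem 2.1, some random colouring realizes their lengths. By Remark 2.2, it violates the even copy of $e$ with probability exactly $x(e)$. In other words, the cut between the two colour classes contains $e$ with probability $x(e)$. □

**Remark 6.2.** *If $G$ has a $K_5$ minor, then for some $w$ the value of (1.1) exceeds the weight of every cut of $G$.*

**Proof.** We lift the standard example on $K_5$. Let $W_1,\dots,W_5$ be the node sets of the minor. Choose one edge between each two of them, and give these ten edges weight 1. Give weight $-4$ to the edges inside each $W_i$, and weight 0 to all the others. A cut that splits some $W_i$ has weight at most $10-4=6$. Any other cut has weight at most $2\cdot3=6$.

Extend $W_1,\dots,W_5$ to a partition of the nodes of $K_n$ into five classes. Put $x(e)=0$ inside the classes and $x(e)=2/3$ between them. The values on a triangle are $(0,0,0)$, $(0,\frac23,\frac23)$ or $(\frac23,\frac23,\frac23)$, so $x$ satisfies $T(K_n)$. Its objective value is $20/3>6$. □

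Together these remarks give Barahona's theorem.

**Theorem 6.3.** *Let $n\ge3$ and let $G$ be a subgraph of $K_n$. Problem (1.1) has the same value as the max cut problem in $G$ for all real weights $w$ if and only if $G$ has no $K_5$ minor.* □
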